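# Exact frequency-wise disc criteria for scalar asynchronous sample-and-hold links

Claude

*Autonomous unpublished manuscript*

**Abstract**—Frequency-dependent integral quadratic constraints (IQCs) are studied for the asynchronous sample-and-hold model of Cantoni, Kao and Fabbro. The question is when a scalar link is tolerated by every stable rational system whose Nyquist plot lies, frequency by frequency, in prescribed discs. The centre is assumed to be uniformly robustly stable. The radius is assumed to be continuous, positive, and at most polynomially small at zero and infinite frequency. The main result is that one explicit weighted gain inequality decides the question, apart from a boundary case. If it fails, then a system within the discs is destabilized by an admissible periodic timing. For discs centred at zero, asynchrony costs at most a factor of three in gain, relative to synchronous aperiodic sampling with the same bound on data age. Rational multipliers are also constructed. For a family of loops with small gain $\epsilon$ and bandwidth $\Omega$, the tolerable data age has exact order $e^{\pi/(2\epsilon)}/\Omega$, whereas constant multipliers certify at most $2/(\epsilon\Omega)$.

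**Index Terms**—Integral quadratic constraints, sampled-data systems, time-varying delay, converse theorems

## I. Introduction

A feedback loop that is closed over a digital link acts on old data. The age of the value held at the actuator grows at unit rate, and it drops when a fresher sample is applied. The link can therefore be treated as a saw-tooth delay [2], [3].

In the input-output approach, the resulting error is written as an operator $\Delta$ acting on the derivative of the transmitted signal. For synchronous sampling, Mirkin [4] found the gain of $\Delta$ and Fujioka [5] showed that it is passive; also see [6], and [7] for discrete time. Cantoni, Kao and Fabbro [1] extended both properties to links in which sampling and hold updates follow different clocks. They combined the two into a family of IQCs in the sense of [8]. Gain-type IQCs for related asynchronous models are given in [9].

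The multipliers in [1] are constant. With data age at most $H$, the gain condition requires the complementary sensitivity to lie below a multiple of $1/(H|\omega|)$ at all frequencies, as in [10]. A small resonance far above the sampling rate can thus dictate the outcome. Multipliers that avoid this are available for delays that grow at a rate below one [11], but a saw-tooth grows at rate one. This raises the question of how much frequency dependence can gain, and where the gain stops.

The main contribution below is an answer for criteria that confine a scalar Nyquist plot to a disc at each frequency. Such criteria include the stability test in [1] whenever its gain multiplier is non-zero. Suppose that the centre is uniformly robustly stable and that the radius is a weight, as defined in Section II. Then a single inequality is sufficient for robust stability in its strict form, and necessary in its non-strict form (Theorem 1). No search over frequency-dependent scalings is needed, and no other method of analysis can enlarge the discs.

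The remaining results concern discs centred at zero. Asynchrony is shown to cost at most a factor of three in gain (Theorem 2). Explicit multipliers are constructed in Theorem 3. For bounds on the complementary sensitivity that are non-increasing above $\pi/H$, the gain margin is determined to within an absolute factor (Theorem 4). The improvement over all constant multipliers can be exponential, and such an improvement is impossible if samples may be re-ordered and re-used (Theorem 5).

Three earlier ideas are used. For one fixed periodic sampler, robustness to time-invariant perturbations is a structured singular value problem over aliased frequencies [12], [13]. The aliasing sum in the proof of Theorem 4 is of the kind found there. Next, the scalar-block structured singular value of a complex symmetric matrix equals its norm [14]. The new observation is that the worst case over the model of [1] is approached by timings whose frequency response matrices are symmetric. Finally, Lemma 5 is a weighted form, with explicit constants, of the classical embeddings between Besov spaces and functions of bounded quadratic variation [15].

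The paper is organized as follows. Notation is fixed in Section II. The link model and its behaviour under time reversal are treated in Section III. The main results are in Section IV, and they are applied to feedback loops in Section V. Section VI concludes.

## II. Preliminaries

The space of real square integrable functions on $\mathbb R$ is denoted by $\mathbf L_2$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Signals on $[0,\infty)$ are extended by zero. The Fourier transform of $v$ is $\hat v$, and a function of frequency is identified with the corresponding multiplication operator. The set of stable proper real-rational transfer functions is $\mathbf{RH}_\infty$. These are scalar unless stated otherwise.

The interconnection $[\![G,\Delta]\!]$ is defined by $w=\Delta v+f$ and $v=Gw+g$ on $t\ge0$. It is called stable if $(f,g)\mapsto(w,v)$ is bounded on $\mathbf L_2$. Every $\Delta$ below is a bounded Volterra operator with bounded kernel. The interconnection is therefore well-posed, and it is stable if and only if the causal inverse $(I-G\Delta)^{-1}$ is bounded. Given a bounded self-adjoint $\Pi$, it is written that $\Delta\in\mathrm{IQC}(\Pi)$ if $\langle(v,\Delta v),\Pi(v,\Delta v)\rangle\ge0$ for all $v\in\mathbf L_2$.

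A *weight* is an even continuous function $\kappa$ on $\mathbb R\setminus\{0\}$ such that, for some $c>0$ and positive integer $q$,
$$\kappa(\omega)\ge c\,\big(|\omega|/(1+\omega^2)\big)^q. \tag{1}$$
Let $\mathcal V$ be the dense subspace of those $v\in\mathbf L_2$ for which $\hat v$ has compact support in $\mathbb R\setminus\{0\}$. Each $v\in\mathcal V$ has a unique smooth primitive in $\mathbf L_2$. Set $\|v\|_\kappa=\|\kappa^{-1/2}v\|$ and, for a bounded operator $N$,
$$[N]_\kappa=\sup\{\langle Nv,u\rangle \;:\; v,u\in\mathcal V,\ \|v\|_\kappa\le1,\ \|u\|_\kappa\le1\}. \tag{2}$$
This is the norm, possibly infinite, of $\kappa^{1/2}N\kappa^{1/2}$. It is non-decreasing and homogeneous of degree one in $\kappa$.

The standard frequency-domain lifting of periodic operators is used; e.g., see [16]. Fix $L>0$ and let $\Lambda_\theta=\theta+(2\pi/L)\mathbb Z$. A bounded operator $N$ that commutes with the shift by $L$ acts on $(\hat v(\omega))_{\omega\in\Lambda_\theta}$, for almost every $\theta$, as a bounded matrix $N_\theta$ on $\ell^2(\Lambda_\theta)$. This correspondence respects sums and products, and
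$$[N]_\kappa=\operatorname*{ess\,sup}_\theta\ \sup_{S}\ \big\|(\kappa^{1/2}N_\theta\kappa^{1/2})_S\big\|, \tag{3}$$
where the subscript denotes the principal submatrix on a finite set $S\subset\Lambda_\theta\setminus\{0\}$. Elements of $\mathbf{RH}_\infty$ act diagonally. For the periodic links below, $\Delta_\theta$ is also the matrix by which $\Delta$ acts on the coefficients of signals $\sum_{\omega\in\Lambda_\theta}x_\omega e^{j\omega t}$.

**Proposition 1 (Takagi; see [17, Sec. 4.4]).** For every finite complex matrix $A=A^\top$, there is a unit vector $x$ with $Ax=\|A\|\,\bar x$.

## III. Asynchronous Sample-and-Hold Under Time Reversal

In the model of [1], samples are written to a buffer at one sequence of instants, and the buffer is read to update a hold at another. Both sequences start at $0$ and increase strictly to infinity. They are constrained as follows:

- consecutive samples are at most $\tau'>0$ apart, and consecutive updates are at most $\tau^\star>0$ apart;
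- the first update at or after any sample occurs within $\tau^\circ\in[0,\tau^\star]$ of it;
- that update occurs within $\tau^\natural\in[0,\min\{\tau^\circ,\tau'\}]$ of the sample that it reads.

Let $\phi(t)$ be the instant at which the value held at time $t$ was sampled, with $\phi(t)=t$ for $t<0$. The link maps $y$ to $y\circ\phi$. With $v=\dot y$, the error is
$$(\Delta v)(t)=y(t)-y(\phi(t))=\int_{\phi(t)}^t v(s)\,ds. \tag{4}$$
The set of operators obtained in this way is denoted by $\mathcal A$. Throughout, $H=\tau'+\tau^\circ$ and $d=\tau^\natural$.

Let $\mathcal C(H,d)$ be the set of operators (4) with $\phi(t)=\lambda_l$ on $[\psi_l,\psi_{l+1})$, where $\lambda_0=\psi_0=0$, $\psi_l\to\infty$, and
$$\psi_l<\lambda_{l+1}\le\psi_{l+1},\qquad \psi_l-\lambda_l\le d,\qquad \psi_{l+1}-\lambda_l\le H. \tag{5}$$
Note that $\mathcal C(H,0)$ consists of the synchronous samplers with intervals at most $H$. Since $t-H\le\phi(t)\le t$, the Cauchy–Schwarz inequality gives $\|\Delta\|\le H$, as in [10].

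**Lemma 1.** For $0<\alpha<1$, $\ \mathcal C(\alpha H,\alpha d)\subset\mathcal A\subset\mathcal C(H,d)$.

*Proof.* Given a link in $\mathcal A$, let $\psi_l$ be the successive updates that read a new sample, and let $\lambda_l$ be the instants of those samples. The first two conditions in (5) are immediate. The sample that follows $\lambda_l$ is taken after $\psi_l$ and no later than $\lambda_l+\tau'$. Since $\psi_{l+1}$ is the first update at or after it, the third condition holds.

Conversely, given a link in $\mathcal C(\alpha H,\alpha d)$, let $s_l=\min\{\lambda_l+\tau',\lambda_{l+1}\}$. Then $s_l>\psi_l$, because $\alpha d<\tau'$. Moreover,
$$\psi_{l+1}-s_l\le\max\{\alpha H-\tau',\alpha d\}\le\alpha\tau^\circ<\tau^\star.$$
Take samples at every $\lambda_l$ and $s_l$, and at enough points of $[s_l,\lambda_{l+1}]$ to meet the bound $\tau'$. Take updates at every $\psi_l$, and at enough points of $(\psi_l,s_l)$ to meet the bound $\tau^\star$. The extra updates re-read $\lambda_l$. Every sample in $[s_l,\lambda_{l+1}]$ has $\psi_{l+1}$ as its next update, which reads $\lambda_{l+1}$. All constraints are therefore met. ∎

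Call $I_l=[\lambda_l,\psi_{l+1}]$ the *lifetime* of the sample taken at $\lambda_l$. Almost everywhere, the kernel $k(t,s)$ of $\Delta$ equals one if $s<t$ and both lie in a common lifetime, and zero otherwise. The conditions (5) say the following:

- both endpoints of the lifetimes increase strictly;
- each lifetime has length at most $H$;
- consecutive lifetimes meet, in an interval of length at most $d$;
- non-consecutive lifetimes are disjoint.

These conditions are preserved when a finite chain of lifetimes is reflected in time, and when two chains are placed end to end. A two-sided link is called *palindromic* if it is the periodic repetition of a finite chain that equals its own reflection.

**Lemma 2 (Palindromic Timing).** Every $\Delta\in\mathcal C(H,d)$ is the strong limit on $\mathbf L_2$ of palindromic links, each of which belongs to $\mathcal A$ when started at the beginning of a period. If a palindromic link $\tilde\Delta$ has a period beginning at $0$, then $\tilde\Delta_\theta^\top=\tilde\Delta_\theta$.

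*Proof.* For large $n$, take $I_0,\dots,I_{n-1}$ and precede them by abutting intervals of length $1/n$ that cover $[-n,0]$. Append the reflection of this chain about $\psi_n$, and repeat periodically. Call the result $\Delta_n$. If $v$ has compact support, then $\|\Delta_nv-\Delta v\|\le\|v\|/n$ for large $n$. Since $\|\Delta_n\|\le H$, it follows that $\Delta_n\to\Delta$ strongly.

Now contract time by $\alpha=1-1/n$. This replaces $\Delta_n$ by $\alpha D_\alpha\Delta_nD_\alpha^{-1}$, where the unitary dilations $(D_\alpha v)(t)=\alpha^{-1/2}v(t/\alpha)$ tend strongly to $I$. Strong convergence is retained, and Lemma 1 gives membership of $\mathcal A$.

For a palindromic link with period $[0,L]$,
$$\tilde\Delta_\theta(\omega,\omega')=\frac1L\int_0^L\!\!\int_0^L k(t,s)\,e^{-j\omega t+j\omega's}\,ds\,dt, \tag{6}$$
and $k(t,s)=k(L-s,L-t)$. As $e^{j(\omega-\omega')L}=1$, this change of variables interchanges $\omega$ and $\omega'$. ∎

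**Lemma 3 (Free Motion).** Let $\Delta$ be given by (4) on $\mathbb R$, with $\phi(t+L)=\phi(t)+L$ and $t-H\le\phi(t)\le t$. Let $G\in\mathbf{RH}_\infty$. If $x=G\Delta_\theta x$ for a non-zero $x\in\ell^2(\Lambda_\theta)$, then $[\![G,\Delta]\!]$ is not stable.

*Proof.* The signal $v(t)=\sum x_\omega e^{j\omega t}$ satisfies $v=G\Delta v$ on $\mathbb R$. Let $v_+$ and $v_-$ be its parts on $t\ge0$ and $t<0$. On $t\ge0$, $v_+=G\Delta v_++G\Delta v_-$. The last term is square integrable there, because $\Delta v_-$ is bounded and vanishes for $t>H$. But $|v|$ is periodic and non-zero, so the real or the imaginary part of $v_+$ is not in $\mathbf L_2$. ∎

## IV. Exact Criteria and Explicit Multipliers (Main Results)

It is first shown that a harmonic balance inequality can be turned into an exact free motion by a rational system. Together with Lemma 2, this gives the exact criterion. The criterion is then evaluated for discs centred at zero.

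**Lemma 4 (Interpolation).** Let $\kappa$ be a weight, let $\theta\notin(\pi/L)\mathbb Z$, and let $N$ be bounded on $\ell^2(\Lambda_\theta)$. Suppose that $e^0$ has finite non-empty support $S$, and that
$$|e^0_\omega|<\kappa(\omega)\,|(Ne^0)_\omega|\qquad\text{for }\omega\in S.$$
Then there exist $G_1\in\mathbf{RH}_\infty$, with $G_1(0)=0$ and $|G_1|\le\kappa$ on the imaginary axis, and a non-zero $e\in\ell^2(\Lambda_\theta)$, such that $e=G_1Ne$.

*Proof.* Let $c^0_\omega=e^0_\omega/(Ne^0)_\omega$ for $\omega\in S$. Choose a closed polydisc $\mathcal P\subset\mathbb C^S$, centred at $c^0$, on which $|c_\omega|<\kappa(\omega)$. With $q$ from (1), let $W(s)=(s/(s+1)^2)^q$. For $c\in\mathcal P$ and $\eta>0$, define
$$G_{c,\eta}(s)=W(s)\sum_{\omega\in S}\left(\frac{\eta\,\beta_\omega}{s-j\omega+\eta}+\frac{\eta\,\bar\beta_\omega}{s+j\omega+\eta}\right),\qquad \beta_\omega=\frac{c_\omega}{W(j\omega)}.$$
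This belongs to $\mathbf{RH}_\infty$ and vanishes at $0$. The set $-S$ is at positive distance from $\Lambda_\theta$. So as $\eta\downarrow0$, uniformly in $c$, $G_{c,\eta}(j\omega)$ tends to $c_\omega$ on $S$ and tends to zero uniformly on $\Lambda_\theta\setminus S$.

For $\nu$ in a small fixed neighbourhood of $\pm\omega$, with $\omega\in S$,
$$|G_{c,\eta}(j\nu)|\le|c_\omega|\,|W(j\nu)/W(j\omega)|+O(\eta).$$
Outside these neighbourhoods, $|G_{c,\eta}|\le O(\eta)|W|$. By continuity of $\kappa$ and (1), it follows that $|G_{c,\eta}|\le\kappa$ for small $\eta$.

Let $Q$ be the projection onto $\ell^2(\Lambda_\theta\setminus S)$. Since $\|QG_{c,\eta}\|\to0$, the vector $e(c)=(I-QG_{c,\eta}N)^{-1}e^0$ is defined for small $\eta$. It is continuous in $c$ and tends uniformly to $e^0$. It agrees with $e^0$ on $S$, and it satisfies $e=G_{c,\eta}Ne$ off $S$. The continuous map
$$c\mapsto\big(c_\omega-G_{c,\eta}(j\omega)+e^0_\omega/(Ne(c))_\omega\big)_{\omega\in S}$$
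tends uniformly to the constant $c^0$, so it maps $\mathcal P$ into itself for small $\eta$. By Brouwer's theorem it has a fixed point. At that point, $e=G_{c,\eta}Ne$ holds on $S$ as well. ∎

**Theorem 1 (Exact Disc Criterion).** Let $\kappa$ be a weight. Let $G_0\in\mathbf{RH}_\infty$ be such that $N_\Delta=\Delta(I-G_0\Delta)^{-1}$ is bounded uniformly over $\Delta\in\mathcal C(H,d)$; this always holds for $G_0=0$. Define
$$\rho=\sup_{\Delta\in\mathcal C(H,d)}[N_\Delta]_\kappa,\qquad \mathcal G=\{G\in\mathbf{RH}_\infty:|G(j\omega)-G_0(j\omega)|\le\kappa(\omega)\text{ for }\omega\ne0\}.$$

(i) If $\rho<1$, then $[\![G,\Delta]\!]$ is stable for all $G\in\mathcal G$ and $\Delta\in\mathcal C(H,d)$.

(ii) If $\rho>1$, then $[\![G,\Delta]\!]$ is not stable for some $G\in\mathcal G$ with $G(0)=G_0(0)$ and some periodic $\Delta\in\mathcal A$.

*Proof.* (i) Write $N=N_\Delta$, $G_1=G-G_0$ and $K(\omega)=|G_1(j\omega)|$. Then $G_1=K^{1/2}UK^{1/2}$ with $\|U\|\le1$. Since $K\le\kappa$ and $\mathcal V$ is dense, $\|K^{1/2}NK^{1/2}\|\le\rho$. Now
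$$(G_1N)^{n+1}=K^{1/2}U\,(K^{1/2}NK^{1/2}U)^n\,K^{1/2}N$$
has norm at most $\|G_1\|\|N\|\rho^n$. The Neumann series therefore gives a bounded causal inverse of $I-G_1N$. Stability follows from $I-G\Delta=(I-G_1N)(I-G_0\Delta)$.

(ii) Choose $\Delta$, and $v,u\in\mathcal V$ with $\|v\|_\kappa,\|u\|_\kappa\le1$, such that $\langle N_\Delta v,u\rangle>1$. Let $\tilde\Delta_n$ be the palindromic links of Lemma 2. On signals that vanish before some time, $\tilde N_n=\tilde\Delta_n(I-G_0\tilde\Delta_n)^{-1}$ is a shifted copy of $N_{\Delta'}$ for some $\Delta'\in\mathcal C(H,d)$. It therefore extends to a periodic operator on $\mathbf L_2$, with a bound independent of $n$. The inverses of $I-G_0\tilde\Delta_n$ and $I-\tilde\Delta_nG_0$ are $I+G_0\tilde N_n$ and $I+\tilde N_nG_0$. Hence
$$\tilde N_n-N_\Delta=(I+\tilde N_nG_0)(\tilde\Delta_n-\Delta)(I+G_0N_\Delta)\to0$$
strongly, and $[\tilde N_n]_\kappa>1$ for some $n$. Fix this $n$, drop the index, and shift time so that a period begins at $0$.

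For almost every $\theta$, Lemma 2 and the fact that $G_0$ acts diagonally give
$$\tilde N_\theta^\top=(I-\tilde\Delta_\theta G_0)^{-1}\tilde\Delta_\theta=\tilde N_\theta.$$
By (3), there are such a $\theta\notin(\pi/L)\mathbb Z$ and a finite set $S$ for which the symmetric matrix $A=(\kappa^{1/2}\tilde N_\theta\kappa^{1/2})_S$ has norm $r>1$. Take $x$ from Proposition 1, and let $e^0=\kappa^{1/2}x$, extended by zero. The relation $Ax=r\bar x$ gives
$$\kappa(\omega)\,|(\tilde N_\theta e^0)_\omega|=r\,|e^0_\omega|\qquad\text{for }\omega\in S.$$
Lemma 4, applied on the support of $e^0$, provides $G_1$ and $e\ne0$ with $e=G_1\tilde N_\theta e$. The vector $\xi=(I+G_0\tilde N_\theta)e$ is non-zero and $\tilde\Delta_\theta\xi=\tilde N_\theta e$. Thus $\xi=(G_0+G_1)\tilde\Delta_\theta\xi$, and Lemma 3 completes the proof. ∎

*Remark 1.* Suppose that $\kappa$ is bounded above and away from zero. Then $\rho\le1$ holds if and only if every $\Delta\in\mathcal C(H,d)$ satisfies the IQC defined by
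$$\Pi=\frac1\kappa\begin{bmatrix}1&-G_0\\-G_0^*&|G_0|^2-\kappa^2\end{bmatrix}.$$
To see this, note that $w=\Delta v$ is equivalent to $w=N_\Delta(v-G_0w)$. The frequency-domain test associated with $\Pi$ is $|G-G_0|<\kappa$. Multiplying $\Pi$ by a positive function of frequency leaves that test unchanged, but may change whether the IQC holds. Theorem 1 shows that the normalization $\det\Pi=-1$ is always optimal.

*Remark 2.* With $G_0=0$, the proof of (i) also applies to a matrix $G$ whose largest singular value is at most $\kappa$, in feedback with any number of independently timed links.

From here on $G_0=0$, and $\rho_{H,d}(\kappa)$ denotes the supremum of $[\Delta]_\kappa$ over $\mathcal C(H,d)$.

**Theorem 2 (Cost of Asynchrony).** For every weight $\kappa$ and $0<d\le H$,
$$\rho_{H,0}(\kappa)\le\rho_{H,d}(\kappa)\le\rho_{H,0}(\kappa)+2\sqrt{\rho_{H,0}(\kappa)\,\rho_{d,0}(\kappa)}\le3\rho_{H,0}(\kappa).$$
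In particular, suppose that every $G\in\mathbf{RH}_\infty$ with $|G|\le\kappa$ gives a stable loop with every synchronous sampler in $\mathcal C(H,0)$. Then, for $\alpha<1/3$, every such $G$ with $|G|\le\alpha\kappa$ gives a stable loop with every link in $\mathcal C(H,d)$.

*Proof.* The outer inequalities follow from inclusion of the classes. Let $v,u\in\mathcal V$ have primitives $y,z$ and satisfy $\|v\|_\kappa,\|u\|_\kappa\le1$. A synchronous sampler $\Delta^s$ with instants $t_i$ satisfies the passivity identity of [5],
$$2\langle\Delta^sv,v\rangle=\sum_i\big(y(t_{i+1})-y(t_i)\big)^2. \tag{7}$$
Given $\Delta\in\mathcal C(H,d)$, take $t_l=\lambda_l$, so that $\Delta^s\in\mathcal C(H,0)$. The two links differ only on the intervals $[\lambda_{l+1},\psi_{l+1})$, whereby
$$\langle(\Delta-\Delta^s)v,u\rangle=\sum_l\big(y(\lambda_{l+1})-y(\lambda_l)\big)\big(z(\psi_{l+1})-z(\lambda_{l+1})\big).$$
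By (7), the squares of the first factors sum to at most $2\rho_{H,0}(\kappa)$. The non-degenerate intervals $[\lambda_l,\psi_l]$ are among the sampling intervals of some element of $\mathcal C(d,0)$. So, by (7) again, the squares of the second factors sum to at most $2\rho_{d,0}(\kappa)$. The Cauchy–Schwarz inequality gives the middle bound.

For the last claim, Theorem 1(ii) with $\tau'=\tau^\star=H$ and $\tau^\circ=\tau^\natural=0$ gives $\rho_{H,0}(\kappa)\le1$. Then $\rho_{H,d}(\alpha\kappa)<1$, and Theorem 1(i) applies. ∎

Explicit multipliers are constructed next. Given a finite positive measure $\mu$ on $(0,\infty)$, let
$$\kappa_1(\omega)=\int\frac{a\omega^2}{a^2+\omega^2}\,d\mu(a),\qquad M=\int d\mu,\qquad b=\sup_{\omega>0}\frac{\kappa_1(\omega)}{\omega}\le\frac M2. \tag{8}$$
For a function $f$, let $V(f)^2$ be the supremum of $\sum_i(f(t_{i+1})-f(t_i))^2$ over finite increasing sequences. The property that matters is that $V(f\circ\phi)\le V(f)$ when $\phi$ is non-decreasing.

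**Lemma 5 (Quadratic Variation).** Let $\mu\ne0$. For $f\in\mathbf L_2$, and for $v\in\mathcal V$ with primitive $y$,
$$\|\kappa_1^{1/2}f\|^2\le\tfrac M2\,V(f)^2,\qquad V(y)^2\le2M\,\|v\|_{\kappa_1}^2 .$$

*Proof.* For $\tau>0$,
$$\|f(\cdot+\tau)-f\|^2=\int_0^\tau\sum_{i\in\mathbb Z}\big(f(t+(i+1)\tau)-f(t+i\tau)\big)^2dt\le\tau V(f)^2.$$
Moreover,
$$\frac{a\omega^2}{a^2+\omega^2}=\frac{a^2}2\int_0^\infty|e^{j\omega\tau}-1|^2e^{-a\tau}\,d\tau .$$
The first inequality follows from Plancherel's theorem and $\int_0^\infty a^2\tau e^{-a\tau}d\tau=1$.

For the second, fix $t_0<\dots<t_n$ and put $c_i=y(t_{i+1})-y(t_i)$. Let $f$ equal $c_i$ on $[t_i,t_{i+1})$ and zero elsewhere. In a sum defining $V(f)^2$, each $c_i$ enters at most two non-zero differences, so $V(f)^2\le4\sum c_i^2$. Therefore
$$\sum c_i^2=\langle v,f\rangle\le\|v\|_{\kappa_1}\|\kappa_1^{1/2}f\|\le\|v\|_{\kappa_1}\Big(2M\sum c_i^2\Big)^{1/2}. \qquad ∎$$

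**Theorem 3 (Explicit Multipliers).** Let $\Delta$ be given by (4), with $\phi$ non-decreasing and $t-H\le\phi(t)\le t$. Let $\gamma\le H$ be a bound on $\|\Delta\|$. For $\kappa=\kappa_0+\kappa_1\not\equiv0$, with a constant $\kappa_0\ge0$ and $\kappa_1$ as in (8),
$$[\Delta]_\kappa\le R:=\lambda_{\max}\begin{bmatrix}\gamma\kappa_0&\sqrt{2H\kappa_0M}\\\sqrt{2H\kappa_0M}&M+b\end{bmatrix}\le2H\kappa_0+M+b. \tag{9}$$
If $\kappa_0>0$ and $\mu$ has finite support, then $\Pi=\operatorname{diag}(R^2/\kappa,-\kappa)$ is a bounded rational multiplier and $\Delta\in\mathrm{IQC}(\Pi)$.

*Proof.* Split $v\in\mathcal V$ as $v_0+v_1$, with $v_i=(\kappa_i/\kappa)v$, omitting a part if $\kappa_i\equiv0$. Then $\|v\|_\kappa^2=\|v_0\|_{\kappa_0}^2+\|v_1\|_{\kappa_1}^2$. Split $u$ in the same way, and let $y,z$ be the primitives of $v_1,u_1$. It suffices to bound each $|\langle\Delta v_i,u_k\rangle|$ by $\|v_i\|_{\kappa_i}\|u_k\|_{\kappa_k}$ times the corresponding matrix entry. For $i=k=0$ this is immediate.

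For fixed $t$, the intervals $[\phi(t+nH),t+nH]$, $n\in\mathbb Z$, do not overlap. Summing over $n$ and integrating over $t\in[0,H]$ gives, with Lemma 5,
$$\|\Delta v_1\|^2\le HV(y)^2\le2HM\|v_1\|_{\kappa_1}^2.$$
Since $\phi$ is non-decreasing, $(\Delta^*u_1)(s)=z(\chi(s))-z(s)$ for some $\chi(s)\in[s,s+H]$. The same argument gives $\|\Delta^*u_1\|^2\le2HM\|u_1\|_{\kappa_1}^2$. These are the off-diagonal bounds.

Finally, $\Delta v_1=y-y\circ\phi$. By the definition of $b$, $\|\kappa_1^{1/2}y\|\le b\|v_1\|_{\kappa_1}$. By both parts of Lemma 5,
$$\|\kappa_1^{1/2}(y\circ\phi)\|^2\le\tfrac M2V(y\circ\phi)^2\le\tfrac M2V(y)^2\le M^2\|v_1\|_{\kappa_1}^2.$$
This gives the entry $M+b$. The matrix is entrywise at most $pp^\top$, with $p=(\sqrt{2H\kappa_0},\sqrt{M+b})$, which yields the last inequality in (9). The IQC restates $[\Delta]_\kappa\le R$. ∎

*Remark 3.* The choice $\mu=0$ returns the constant gain IQC. Each atom of $\mu$ admits a band-pass component in $G(s)/s$, at a cost that depends on neither its frequency nor $H$. The new multipliers can be added to those of [1] in the usual way [8].

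**Theorem 4 (Roll-Off Law).** Let $\kappa(\omega)=|\omega|m(\omega)$ be a weight, with $m$ non-increasing on $[\omega_H,\infty)$, where $\omega_H=\pi/H$. Define
$$J=\frac2\pi\int_{\omega_H}^\infty m(\omega)\frac{d\omega}\omega,\qquad B=\sup_{0<\omega\le\omega_H}\frac{\omega\,m(\omega)}{\omega_H}.$$
Then, for every $d$,
$$\max\{J,\tfrac2\pi B\}\le\rho_{H,d}(\kappa)\le J+9B .$$

*Proof.* For the upper bound, assume that $J$ and $B$ are finite. Then $m(\infty)=0$, and $\nu=-dm$ is a positive measure on $[\omega_H,\infty)$ of mass $m(\omega_H)\le B$. Take
$$\kappa_0=\omega_HB,\qquad d\mu(a)=d\nu(a)+\frac2\pi\,m(a)\frac{da}a\quad\text{on }[\omega_H,\infty).$$
Then $M\le J+B$. By Fubini's theorem,
$$\frac{\kappa_1(\omega)}\omega=\int\Big(\frac{a\omega}{a^2+\omega^2}+\frac2\pi\arctan\frac a\omega-\frac2\pi\arctan\frac{\omega_H}\omega\Big)d\nu(a).$$
The integrand lies in $[0,3/2]$, so $b\le3B/2$.

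For $a\ge\omega$, write $\omega/a=\tan\beta$ with $\beta\in[0,\pi/4]$. The first two terms sum to $\frac12\sin2\beta+1-\frac2\pi\beta\ge1$, by concavity of the sine. Hence, for $\omega\ge\omega_H$,
$$\kappa_1(\omega)/\omega\ge m(\omega)(1-\omega_H/\omega)\ge m(\omega)-\kappa_0/\omega.$$
For $\omega\le\omega_H$, $\kappa\le\kappa_0$ by definition. So $\kappa\le\kappa_0+\kappa_1$ everywhere, and (9) gives $\rho_{H,d}(\kappa)\le J+(2\pi+5/2)B\le J+9B$.

For the lower bound, let $\tilde\Delta$ be the two-sided synchronous sampler of period $H$. Shifting test signals to the right by multiples of $H$ shows that $[\tilde\Delta]_\kappa\le\rho_{H,d}(\kappa)$. From (6),
$$\tilde\Delta_\theta(\omega,\omega')=\frac1{j\omega'}\Big(\delta_{\omega\omega'}-\frac{1-e^{-j\omega H}}{j\omega H}\Big).$$
The entries are continuous in $\theta$, so (3) bounds the finite submatrices for every $\theta$.

For $0<\omega\le\omega_H$, the diagonal entry of $\kappa^{1/2}\tilde\Delta_\theta\kappa^{1/2}$ has modulus at least
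$$m(\omega)\frac{1-\cos\omega H}{\omega H}\ge\frac2\pi\,\frac{\omega\,m(\omega)}{\omega_H}.$$
This gives the bound $2B/\pi$. For $\theta=\omega_H$, the Hermitian part of the matrix is $(2/H)xx^\top$, where $x_\omega=\kappa(\omega)^{1/2}/\omega$. Therefore
$$\rho_{H,d}(\kappa)\ge\frac2H\sum_\omega x_\omega^2=\frac4\pi\sum_{i\ge0}\frac{m((2i+1)\omega_H)}{2i+1}\ge J,$$
where the last step uses monotonicity of $m$. ∎

*Remark 4.* Suppose that $m$ is eventually non-increasing and that $\kappa$ is bounded near zero. By Theorems 1 and 4, some $H>0$ is tolerated by all systems with $|G|\le\kappa$ if and only if $\int^\infty m(\omega)\,d\omega/\omega<\infty$. Thus decay like $(\log\omega)^{-2}$ suffices for $G(s)/s$, while $(\log\omega)^{-1}$ does not.

## V. Robust Stability of Example Sampled-Data Feedback Loops

Consider a plant $P$ in negative feedback with a strictly proper filter $F$ followed by the link, and suppose that the loop without the link is stable. As in [1, Sec. V], stability is analysed through $[\![G,\Delta]\!]$, where $G(s)=sT(s)$ and $T=PF/(1+PF)$. Every strictly proper $T\in\mathbf{RH}_\infty$ arises in this way, from $F=1/(s+1)$ and $P=(s+1)T/(1-T)$. In particular, with $G_0=0$, so do the destabilizing systems of Theorem 1.

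A constant real symmetric matrix $\Pi$ is said to *certify* the loop if every link in $\mathcal A$ satisfies its IQC for signals supported on $[0,\infty)$, and $\begin{bmatrix}G(j\omega)\\1\end{bmatrix}^*\Pi\begin{bmatrix}G(j\omega)\\1\end{bmatrix}<0$ for all $\omega$. The next lemma limits the test in [1], and also any sharpening of its constants.

**Lemma 6 (Constant Multipliers).** If a constant multiplier certifies the loop, then $H\operatorname{Re}G(j\omega)<2$ for all $\omega$.

*Proof.* Write $\Pi=\begin{bmatrix}p&q\\q&-r\end{bmatrix}$ and $f(x)=p+2qx-rx^2$. Since $G(0)=0$, $r>0$. For $0<h<H$, the synchronous sampler of period $h$ is in $\mathcal A$ by Lemma 1. Applying the IQC to the indicator of $[0,h]$ gives $p+qh-rh^2/3\ge0$, and so $f(h/2)\ge0$. Hence $f\ge0$ on $[0,H/2]$, and in particular $p\ge0$. If $x=\operatorname{Re}G(j\omega)>0$, then
$$x^2f(1/x)\le p|G(j\omega)|^2+2qx-r<0,$$
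which forces $1/x>H/2$. ∎

**Theorem 5 (Exponential Gap).** Let $0<\epsilon\le1/10$ and $\Omega>0$. Consider all $T\in\mathbf{RH}_\infty$ with $|T(j\omega)|\le\epsilon\min\{1,\Omega/|\omega|\}$.

(i) If $H\Omega\le e^{\pi/(2\epsilon)-14}$, then every such loop is stable for every link in $\mathcal A$. If $H\Omega\ge e^{\pi/(2\epsilon)+1}$, then one of them is destabilized by a link in $\mathcal A$.

(ii) If $H\Omega>2/\epsilon$, then one of these loops is not certified by any constant multiplier.

(iii) If $H\Omega>75\pi/\epsilon^2$, then one of these loops is destabilized by a link (4) in which $\phi$ is piecewise constant and $t-H\le\phi(t)\le t$, but $\phi$ is not required to be monotone.

*Proof.* Let $\kappa=\epsilon\min\{|\omega|,\Omega\}$.

(i) For $H\Omega\ge\pi$, Theorem 4 applies with $B=\epsilon$ and $J=(2\epsilon/\pi)(1+\ln(H\Omega/\pi))$. Both stated thresholds exceed $\pi$. At the first, $J+9B<1$, and at the second, $J>1$. Since $\rho_{H,d}$ is non-decreasing in $H$, Theorem 1 gives both claims.

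(ii) For $T=\epsilon\Omega/(s+\Omega)$, $\ \sup_\omega\operatorname{Re}G(j\omega)=\epsilon\Omega$. Apply Lemma 6.

(iii) Let $L=H/3$, $\theta=\pi/(2L)$ and $S=\Lambda_\theta\cap[-\Omega,\Omega]$. The size $n$ of $S$ satisfies
$$n\ge\Omega L/\pi-1>24/\epsilon^2\ge6(1+1/\epsilon)^2.$$
Let $X(t)=\sum_{\omega\in S}\cos(\omega t+\varphi_\omega)$, with independent uniform phases. Then $\mathbb EX^2=n/2$ and $\mathbb EX^4\le3n^2/4$, so Hölder's inequality gives $\mathbb E|X(t)|\ge\sqrt{n/6}$. Fix phases for which the mean of $|X|$ over $[0,L)$ is at least this large.

Let $\sigma=\pm1$ be the sign of $X$ on $[0,L)$, and put $\sigma_\omega=L^{-1}\int_0^L\sigma(t)e^{-j\omega t}dt$. Then
$$Y:=\sum_{\omega\in S}|\sigma_\omega|\ge\frac1L\int_0^L\sigma X\,dt\ge\sqrt{n/6}>1+1/\epsilon .$$
On $[0,L)$, set $\phi=0$ where $\sigma=1$ and $\phi=-2L$ where $\sigma=-1$. Extend by $\phi(t+L)=\phi(t)+L$. The data age is then at most $H$.

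The signal $y=\sum_{\omega\in S}|\sigma_\omega|e^{j\omega t}$ has $y(0)=Y$ and $y(-2L)=-Y$, so $y\circ\phi=Y\sigma$ on $[0,L)$. For $\omega\in S$, the coefficients of $v=\dot y$ and $w=\Delta v$ are $v_\omega=j\omega|\sigma_\omega|$ and $w_\omega=|\sigma_\omega|-Y\sigma_\omega$. Wherever $v_\omega\ne0$,
$$\kappa(\omega)|w_\omega|\ge\epsilon(Y-1)|v_\omega|>|v_\omega|.$$
Lemma 4 with $N=\Delta_\theta$, followed by Lemma 3, completes the proof. ∎

*Remark 5.* For small $\epsilon$, part (iii) shows that the bound in (i) cannot be reached by any analysis that uses only the bound on the delay. It relies on the link preserving the order of samples.

The gap is already large for a loop of third order. Let
$$T(s)=\frac1{s+1}+\frac{0.2\,\zeta\Omega s}{s^2+2\zeta\Omega s+\Omega^2},\qquad0<\zeta\le1.$$
This is the response of an integrator loop, together with a resonance of height $0.1$ at frequency $\Omega$. At the upper half-power frequency $\omega_+>\Omega$, the resonant term equals $0.05(1-j)$, so $\operatorname{Re}G(j\omega_+)>0.05\,\Omega$. By Lemma 6, every constant multiplier requires $H<40/\Omega$.

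On the other hand, $|G(j\omega)|\le1+0.2\,\Omega\omega^2/(\Omega^2+\omega^2)$. Theorem 3 applies with $\kappa_0=1$, $M=0.2$, $b=0.1$ and $\gamma=H$, and $R<1$ holds exactly when $0.7(1-H)>0.4H$. By Theorem 1, the loop is stable for all $H<7/11$, whatever the values of $\Omega$ and $\zeta$. For $\Omega=10^4$, the two limits on $H$ are $0.004$ and about $0.636$.

## VI. Conclusion

For a scalar asynchronous sample-and-hold link, one weighted gain inequality decides robust stability over frequency-wise discs, under the hypotheses of Theorem 1 and apart from the case $\rho=1$. For discs centred at zero, asynchrony changes the margin by at most a factor of three, and explicit multipliers can improve exponentially on constant ones. The converse results concern families of systems, with no bound on the order of the destabilizing member, so an individual plant may tolerate more. The constants $3$ and $9$ in Theorems 2 and 4 are not claimed to be optimal. Their best values, and an exact criterion for several links with related timing, are not determined here.

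## References

[1] M. Cantoni, C.-Y. Kao, and M. A. Fabbro, "Integral quadratic constraints for asynchronous sample-and-hold links," arXiv:1912.10323, 2019.

[2] E. Fridman, A. Seuret, and J.-P. Richard, "Robust sampled-data stabilization of linear systems: an input delay approach," *Automatica*, vol. 40, 2004.

[3] L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard, and S. I. Niculescu, "Recent developments on the stability of systems with aperiodic sampling: an overview," *Automatica*, vol. 76, 2017.

[4] L. Mirkin, "Some remarks on the use of time-varying delay to model sample-and-hold circuits," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[5] H. Fujioka, "Stability analysis of systems with aperiodic sample-and-hold devices," *Automatica*, vol. 45, 2009.

[6] C.-Y. Kao, "An IQC approach to robust stability of aperiodic sampled-data systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

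[7] S. Wildhagen, J. Berberich, M. Hirche, and F. Allgöwer, "Improved stability conditions for systems under aperiodic sampling: model- and data-based analysis," arXiv:2103.14353, 2021.

[8] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[9] J. Thomas, C. Fiter, L. Hetel, N. van de Wouw, and J.-P. Richard, "Frequency-domain stability conditions for asynchronously sampled decentralized LTI systems," *Automatica*, vol. 129, 2021.

[10] C.-Y. Kao and B. Lincoln, "Simple stability criteria for systems with time-varying delays," *Automatica*, vol. 40, 2004.

[11] C.-Y. Kao and A. Rantzer, "Stability analysis of systems with uncertain time-varying delays," *Automatica*, vol. 43, 2007.

[12] G. Dullerud and K. Glover, "Robust stabilization of sampled-data systems to structured LTI perturbations," *IEEE Trans. Autom. Control*, vol. 38, 1993.

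[13] T. Hagiwara and M. Araki, "Robust stability of sampled-data systems under possibly unstable additive/multiplicative perturbations," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[14] S. Yamamoto and H. Kimura, "On structured singular values of reciprocal matrices," in *Proc. American Control Conference*, 1995.

[15] J. Bergh and J. Peetre, "On the spaces $V_p$ $(0<p\le\infty)$," *Boll. Un. Mat. Ital.*, vol. 10, 1974.

[16] M. Araki, Y. Ito, and T. Hagiwara, "Frequency response of sampled-data systems," *Automatica*, vol. 32, 1996.

[17] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
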